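\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Stability of Isotropic Evolution Strategy Trajectories at Arbitrary Local Minima of Monotonic Analytic-composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \textit{ES-IGO-flow} is the continuous time model of step-size adaptive evolution strategies that arises from Information-Geometric Optimization. Akimoto, Auger and Hansen showed that it converges locally at a minimum with positive definite Hessian. We ask whether the Hessian is needed. For gradient flows such questions are settled by the decrease of the objective, but for the ES-IGO-flow with general weights no decreasing quantity is known.

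We prove that every local minimum of a non-constant real analytic function is Lyapunov stable, in every dimension and for every non-trivial non-increasing weight function. The Hessian may vanish and the minimizers may form a singular set. If the weights increase the variance on linear functions, every nearby trajectory converges to a single minimizer. At an isolated minimum with growth exponent $\kappa>2$ the error is $O(t^{-1/(\kappa-2)})$, and this exponent cannot be improved in general. Convergence can fail for a $\mathcal{C}^\infty$ function whose only critical point is its global minimum.
\end{abstract}

\section{Introduction}

Evolution Strategies (ESs) minimize a function by sampling a Gaussian distribution, ranking the samples, and updating the mean and the variance from the ranks. Information-Geometric Optimization (IGO) \cite{IGO} models such algorithms by an ordinary differential equation (ODE). For isotropic distributions its solutions form the ES-IGO-flow, studied by Akimoto, Auger and Hansen \cite{AAH} and by Glasmachers \cite{G12}. In \cite{AAH}, global convergence on convex quadratic functions is obtained from a Lyapunov function. A Taylor expansion then gives local convergence at every minimum with positive definite Hessian.

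Later work has moved from the flow to discrete time algorithms, while keeping a simple geometry near the optimum. An ODE method for geometric convergence is developed in \cite{AAH22}. Tour\'e, Auger and Hansen \cite{TAH} treat scaling-invariant functions, whose level sets are dilates of each other. Kimura and Akimoto \cite{KA} study full covariance adaptation on quadratic functions. Gissler \cite{Gis} proves local linear convergence of a non-elitist ES, again at minima with positive definite Hessian. Wider classes are covered for elitist strategies \cite{G20,AAGM}, along which the objective decreases by construction.

In this paper we ask whether the ES-IGO-flow is stable at \emph{every} local minimum. Two examples are $(x_2^2-x_1^3)^2+x_1^8$, whose minimum lies at the tip of a cusp-shaped valley, and $(x_2^2-x_1^3)^2$, whose minimizers fill the cusp. For the gradient flow of an analytic function, stability was proved by Absil and Kurdyka \cite{AK} from the inequality of {\L}ojasiewicz \cite{Loj}. That argument needs a descent function. The IGO-flow is known to improve a quantile of the objective when the weight function is a single step \cite{IGO,AO}. General weights, including those induced by finite populations, mix the descent directions of a continuum of quantiles with coefficients that depend on the state. The Lyapunov function of \cite{AAH} does not help either: it increases at states arbitrarily close to the minimum of the first example.

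We show that the answer is nevertheless positive for all monotonic transformations of analytic functions. With $m$ the mean and $v$ the variance, the quantity $|m-x^*|^2+2dv$ can grow only by a factor $1+o(1)$ over the whole future of a trajectory that starts near a local minimum $x^*$ (Theorem~\ref{thm:stab}). Under the weight condition of \cite{AAH} the trajectory converges to a minimizer, with an explicit rate in the isolated case (Theorem~\ref{thm:conv}). Analyticity cannot be replaced by smoothness, even where the gradient flow converges globally (Theorem~\ref{thm:smooth}). We know of no earlier convergence result for a non-elitist ES or its flow that covers arbitrary analytic minima.

Instead of a Lyapunov function, we construct a substitute for its gradient along each given curve. Resolution of singularities provides suitable vectors at finitely many points, and the selection theorem of Fefferman and Shvartsman \cite{FS} makes them consistent at all scales. Lipschitz vector fields with bounded logarithmic derivative go back to the stratification theory of Mostowski and Parusi\'nski \cite{Mos,Par}. The idea of bounding the squared displacement of a curve by testing it against such tangential fields is due, for finite families of linear subspaces, to Kirchheim, Kopeck\'a and M\"uller \cite{KKM}. Our telescoping sums are of the kind used in Young's integral \cite{You}.

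Section~\ref{sec:flow} recalls the flow. Section~\ref{sec:lyap} develops the Lyapunov method along curves, without reference to ESs. Section~\ref{sec:conv} applies it and contains the main theorems.

\paragraph*{\bf Notation.} We write $|x|$ for the Euclidean norm, $\overline B(x,r)$ for closed balls and $\HH$ for the $(d-1)$-dimensional Hausdorff measure. The standard normal distribution on $\R^d$ is $P_d$. For $\theta=(m,v)\in\Theta=\R^d\times(0,\infty)$ we put $\sigma=\sqrt v$, and $P_\theta$, $p_\theta$ denote $\mathcal N(m,vI_d)$ and its density. Positive constants $c$, $C$ may change from line to line. Unless stated otherwise they depend only on the dimension, the objective and the weights. For a vector or scalar $u$ let $\ell(u)=u\ln(1/|u|)$, with $\ell(0)=0$. Since $t|\ln t|\le1+t^2$,
\begin{equation}\label{eq:ell}
|\ell(u)-u\ln(1/r)|\le r+|u|^2/r\qquad\text{for all } r>0 .
\end{equation}

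\section{The ES-IGO-flow near a Local Minimum}\label{sec:flow}

Let $f:\R^d\to\R$ be measurable and $w:[0,1]\to\R$ non-increasing. A point $x$ receives the weight $W_\theta(x)=w(P_\theta[f\le f(x)])$. The ES-IGO ODE \cite{AAH} is
\begin{align}
\dot m&=F_m(\theta)=\sigma\int W_\theta(m+\sigma z)\,z\,P_d(\rd z), \label{eq:m}\\
\dot v&=F_v(\theta)=v\int W_\theta(m+\sigma z)\,(|z|^2/d-1)\,P_d(\rd z). \label{eq:v}
\end{align}
It models the isotropic versions of xNES and of the pure rank-$\mu$ CMA-ES. The expected update of a finite population has the same form with a polynomial $w$ \cite[Remark~2]{AAH}. As $w$ is bounded, $|F_m|\le C\sigma$ and $|F_v|\le Cv$.

A \emph{trajectory} is a locally absolutely continuous solution $\theta:[0,\infty)\to\Theta$. For Lipschitz $w$ there is exactly one from each initial state \cite[Proposition~1]{AAH}. Theorems~\ref{thm:stab} and~\ref{thm:conv} apply to every trajectory and do not need uniqueness. Following \cite{AAH}, a boundary point $(x^*,0)$ is \emph{stable} if trajectories that start close enough to it remain in any prescribed neighborhood. It is \emph{locally asymptotically stable} if, in addition, all trajectories that start close enough converge to it.

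For measurable $\varphi:\R^d\to\R$ put
\[
W^\varphi(z)=w(P_d[\varphi\le\varphi(z)]),\qquad \Lambda(\varphi)=\int W^\varphi(z)(|z|^2/d-1)P_d(\rd z).
\]
Then $F_v=v\Lambda(f(m+\sigma\,\cdot))$, and $\Lambda$ is invariant under strictly increasing transformations of $\varphi$.

\begin{lemma}\label{lem:cont}
If $\varphi_n\to\varphi$ almost everywhere and the level sets of $\varphi$ are null, then $W^{\varphi_n}\to W^\varphi$ almost everywhere and $\Lambda(\varphi_n)\to\Lambda(\varphi)$.
\end{lemma}
\begin{proof}
The distribution function of $\varphi$ is continuous, so those of $\varphi_n$ converge to it uniformly. Hence $P_d[\varphi_n\le\varphi_n(z)]\to P_d[\varphi\le\varphi(z)]$ almost everywhere. The limit is uniformly distributed, so it almost surely avoids the countably many jumps of $w$. Dominated convergence gives the last claim.\qed
\end{proof}

Our assumption on the objective is local.

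\smallskip\noindent
(A): $f=g\circ h$, where $g$ is strictly increasing and $h$ is measurable, real analytic and non-constant on a ball around $x^*$, with a local minimum at $x^*$.
\smallskip

Since $W_\theta$ does not depend on $g$, we take $f=h$, $x^*=0$ and $h(0)=0$ in all proofs. The gradient inequality \cite{Loj} states that $|\nabla h|\ge c\,h^\vartheta$ near $0$ for some $\vartheta<1$. We can therefore fix a closed ball $U$ centered at $0$, of radius less than $1$, such that $h$ is analytic on a larger open ball and
\begin{equation}\label{eq:U}
0\le h\le\min(1,|\nabla h|)\quad\text{on } U .
\end{equation}
The level sets of $h$ in $U$ are null. We measure the distance to $(x^*,0)$ by
\[
V(\theta)=|m-x^*|^2+2dv .
\]

\begin{remark}
No function $|m|^2+av$ is a Lyapunov function in general; \cite{AAH} uses $a=d$. For $h=(x_2^2-x_1^3)^2+x_1^8$ we have $x\cdot\nabla h=-x_1^6/4+8x_1^8<0$ at small nonzero points of the curve $x_2^2=5x_1^3/4$. Let $m$ be such a point and let $\sigma\to0$. By Lemma~\ref{lem:cont}, $F_m/\sigma$ tends to a negative multiple of $\nabla h(m)$ whenever $w$ is non-constant on $(0,1)$, while $F_v=O(\sigma^2)$. So $|m|^2+av$ increases there.
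\end{remark}

\section{A Lyapunov Method along Curves}\label{sec:lyap}

We use the following published results, besides the theorems of Helly and John.

\smallskip\noindent
(F1) \emph{Lipschitz selection} \cite[Theorem~1.1]{FS}. Let $N=2^d$. Assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If every restriction to at most $N$ points has a $\lambda$-Lipschitz selection, then there is a $\gamma\lambda$-Lipschitz selection on the whole space, where $\gamma\ge1$ depends only on $d$.

\smallskip\noindent
(F2) \emph{Resolution of singularities} (Hironaka; see \cite[Section~4]{BM}). Given finitely many nonzero analytic functions $g_l$ on a connected open set $\Omega$, there are an analytic manifold and a proper analytic map $\pi$ from it onto $\Omega$ with the following property. Around each point there are coordinates in which every $g_l\circ\pi$ is a monomial times a nowhere vanishing analytic function.

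\smallskip\noindent
(F3) \emph{Subanalytic geometry.} Call a set or map \emph{definable} if it is given by a first-order formula over the real field with restricted analytic functions, such as $h$ and $\nabla h$ on $U$. A definable family of nonempty sets has a definable selection \cite{DM}. Uniform finiteness and the Cauchy--Crofton formula (see \cite{YC}) give
\begin{equation}\label{eq:area}
\HH(\{h=s\}\cap U\cap\overline B(x,r))\le Cr^{d-1}\qquad\text{for all } s,x,r .
\end{equation}
If $g(\delta,s)$ is bounded and definable on $(0,1)\times(0,\frac12)$, then for $s_0$ in a dense open set there is an integer $k\ge1$ such that $g(\epsilon^k,s)$, $\epsilon>0$, extends analytically to a neighborhood of $(0,s_0)$. This is the Puiseux theorem with parameters \cite{Paw}.
\smallskip

Such an extension is zero or equals $\epsilon^qu(\epsilon,s)$ with $u(0,\cdot)\not\equiv0$. Choosing $s$ with $u(0,s)\ne0$, we see that for finitely many such $g$ there are $s$ and $C'\ge1$ such that each of them satisfies
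\begin{equation}\label{eq:puiseux}
|\partial_sg(\delta,s)|\le C'|g(\delta,s)|\qquad\text{for all small }\delta .
\end{equation}

We first describe the directions in which $h$ changes slowly.

\begin{definition}[Cost of a Curve]
Let $\Phi(y)=\{\tau\in\R^d:|\tau|\le1,\ |\tau\cdot\nabla h(y)|\le h(y)\}$. A $1$-Lipschitz selection $Y$ of $\Phi$ on $U$ is called \emph{admissible}. Put
\[
G_y=\{Y(y):Y\text{ admissible}\},\qquad \|u\|_y=\max_{\tau\in G_y}\tau\cdot u .
\]
The \emph{cost} of a Lipschitz curve $m$ in $U$ on an interval $I$ is $\Gamma(I)=\int_I\|\dot m(t)\|_{m(t)}\,\rd t$.
\end{definition}

The sets $G_y$ are compact, convex and symmetric, and $y\mapsto G_y$ is $1$-Lipschitz for the Hausdorff distance. They can be very thin, but every slab contains a hyperplane that admissible fields can cross.

\begin{lemma}\label{lem:cross}
There is $\delta_0>0$ such that for every $x\in U$, $r>0$ and unit vector $\nu$, some $s\in(0,\frac12)$ has the following property. For each $p\in U\cap\overline B(x,r)$ with $\nu\cdot(p-x)=sr$ there is $\tau\in G_p$ with $|\tau|\le r$ and $\nu\cdot\tau\ge\delta_0r$.
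\end{lemma}
\begin{proof}
Suppose that no $\delta\in(0,1)$ can serve as $\delta_0$. For each $\delta$ there are then $x,r,\nu$ such that every $s$ admits a point $p=y_0$ violating the conclusion. Apply (F1) to $\Phi$, with the two extra constraints imposed at $y_0$. We obtain $y_1,\dots,y_N\in U$ for which the system
\begin{equation}\label{eq:system}
\tau_i\in\Phi(y_i),\quad |\tau_i-\tau_j|\le|y_i-y_j|/\gamma,\quad |\tau_0|\le r,\quad \nu\cdot\tau_0\ge\delta r
\end{equation}
has no solution $\tau_0,\dots,\tau_N$. (If the constraints at $y_0$ are already inconsistent, any points will do.) This is a first-order condition. By (F3) we may take $x,r,\nu$ definable in $\delta$, and then $y_0,\dots,y_N$ definable in $(\delta,s)$.

Apply \eqref{eq:puiseux} to the functions $h(y_i)$ and to the coordinates of $y_i$, $y_i-y_j$ and $y_0-x$. At the resulting $s$ and for small $\delta$, the vectors $\tau_i=\partial_sy_i/(C'\gamma)$ satisfy the first three conditions of \eqref{eq:system}. Differentiating $\nu\cdot(y_0-x)=sr$ gives $\nu\cdot\tau_0=r/(C'\gamma)$. So they also satisfy the fourth when $\delta$ is small, a contradiction.\qed
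\end{proof}

Let $m:[t_0,t_1]\to U$ be Lipschitz and non-constant. We attach to it a tree of intervals. For a node $I$, let $x_I$ be the value of $m$ at its left endpoint. A node of generation $k$ has radius $r_I=2^{-k}r_0$, where $r_0=\max_t|m(t)-m(t_0)|$, and satisfies
\begin{equation}\label{eq:fat}
r_I\le\max_{t\in I}|m(t)-x_I|\le2r_I .
\end{equation}
The root is $[t_0,t_1]$. To divide $I$, let $u_0$ be its left endpoint and let $u_{i+1}$ be the first time in $I$ after $u_i$ with $|m(u_{i+1})-m(u_i)|=r_I/2$. The sequence stops at some $u_n$ with $n\ge1$. Cutting $I$ at $u_1,\dots,u_{n-1}$ gives its children, which again satisfy \eqref{eq:fat}. Nodes of different generations count as different even if the intervals coincide.

Let $M(I)$ be the sum of $r_J^2$ over $I$ and all its descendants. Write $M$ and $\Gamma$ for the values at the root. Each node carries an arc of length at least its radius, so $M<\infty$.

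\begin{lemma}\label{lem:square}
We have $|m(t_1)-m(t_0)|^2\le M\le C\Gamma$, with $C$ independent of the curve.
\end{lemma}
\begin{proof}
The first inequality holds because $M\ge r_0^2$. For the second we begin with
\begin{equation}\label{eq:sew}
\tau\cdot(m(t)-x_I)\le\Gamma(I)+8M(I)\qquad(\tau\in G_{x_I},\ t\in I).
\end{equation}
Let $\tau=Y(x_I)$ with $Y$ admissible. For each generation of descendants $J$ of $I$, sum the products of $Y(x_J)$ with the increment of $m$ over $J\cap[t_0,t]$. The first sum is the left side of \eqref{eq:sew}. The sums converge to $\int_{I\cap[t_0,t]}Y(m)\cdot\dot m\le\Gamma(I)$. By \eqref{eq:fat}, passing to the next generation changes the sum by at most $4r_J\cdot2r_J$ for each new node $J$. This proves \eqref{eq:sew}.

For $1\le j\le d+1$ define the widths
\[
a_j(y)=\min_{\dim T=j-1}\ \max_{\tau\in G_y}\dist(\tau,T),
\]
where $T$ ranges over linear subspaces. They are $1$-Lipschitz and $a_{d+1}=0$. By John's theorem, for $j\le d$ the set $G_y$ contains a centered $j$-dimensional ball of radius $a_j(y)/\sqrt d$.

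Fix $\epsilon>0$ with $96\sqrt d\,\epsilon\le1$ and $(d+1)(\sqrt d+1)\epsilon<\delta_0$. Let $\TT_0$ be the whole tree and, for $j\ge1$, let $\TT_j=\{I:r_I\le\epsilon a_j(x_I)\}$. Put $M_j=\sum_{I\in\TT_j}r_I^2$, so that $M_0=M$ and $M_{d+1}=0$. If $j\ge1$ and $J$ is a child of $I\in\TT_j$, then $a_j(x_J)\ge\frac34a_j(x_I)$, and hence $r_J/a_j(x_J)\le\frac23r_I/a_j(x_I)$. So $\TT_j$ is closed under taking descendants, and along any branch
\begin{equation}\label{eq:branch}
\sum_{I\in\TT_j}r_I/a_j(x_I)\le3\epsilon .
\end{equation}
Fix $j\in\{0,\dots,d\}$. We distinguish two kinds of nodes $I\in\TT_j$.

\emph{First kind: $a_{j+1}(m(t))>\epsilon r_I$ for some $t\in I$.} Fix $k$ with $2^k\epsilon\ge2+1/\epsilon$. A descendant $J\ni t$ lying $k$ generations below $I$ has $a_{j+1}(x_J)\ge\epsilon r_I-2r_J\ge r_J/\epsilon$. So $J\in\TT_{j+1}$. As $J$ determines $I$, these nodes contribute at most $4^kM_{j+1}$ to $M_j$.

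\emph{Second kind: $a_{j+1}\le\epsilon r_I$ on $m(I)$.} Write $x=x_I$ and $r=r_I$. Let $T$ be a $j$-dimensional subspace in which $G_x$ contains the ball of radius $a_j(x)/\sqrt d$, with $T=\{0\}$ if $j=0$. Let $t$ be the first time in $I$ with $|m(t)-x|=r$. We claim that $\dist(m(t)-x,T)<r/2$.

Otherwise let $\nu$ be the direction of the component of $m(t)-x$ orthogonal to $T$. Before time $t$ the curve meets the hyperplane of Lemma~\ref{lem:cross} at some $p\in\overline B(x,r)$. Thus there is $\tau\in G_p$ with $|\tau|\le r$ and $\dist(\tau/r,T)\ge\delta_0$. Let $e_1,\dots,e_j$ be an orthonormal basis of $T$. The set $G_p$ contains a point within $r$ of $re_i/(\sqrt d\,\epsilon)$, hence by scaling a point within $\sqrt d\,\epsilon r$ of $re_i$. Since $a_{j+1}(p)\le\epsilon r$, the vectors $e_1,\dots,e_j,\tau/r$ all lie within $(\sqrt d+1)\epsilon$ of one $j$-dimensional subspace. Their exterior product therefore has norm at most $(j+1)(\sqrt d+1)\epsilon<\delta_0$. But this norm equals $\dist(\tau/r,T)$. The claim follows.

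For $j=0$ the claim shows that the second kind does not occur. For $j\ge1$ the projection of $m(t)-x$ on $T$ has length at least $r/2$, so \eqref{eq:sew} gives
\[
r_I^2\le2\sqrt d\,\frac{r_I}{a_j(x_I)}\bigl(\Gamma(I)+8M(I)\bigr).
\]
By \eqref{eq:branch}, these nodes contribute at most $6\sqrt d\,\epsilon(\Gamma+8M_j)\le\Gamma+M_j/2$.

Altogether $M_j\le2\Gamma+2\cdot4^kM_{j+1}$. Descending from $j=d$ to $j=0$ ends the proof.\qed
\end{proof}

Next we need directions in which $h$ grows fast. For a homogeneous function, Euler's identity provides the radial field. In general we look for directions along which the derivative of $h$ is about $\ell(h)=h\ln(1/h)$.

\begin{lemma}\label{lem:log}
There is $C_0$ with the following property. For $y\in U$ let $K_y$ be the compact convex set of all $\xi\in\R^d$ such that $|\xi-\ell(y)|\le C_0|y|$ and, for all $x\in U$,
\begin{equation}\label{eq:K}
\bigl|(\xi+\ell(x-y))\cdot\nabla h(x)-\ell(h(x))\bigr|\le C_0\bigl(h(x)+|x-y|\,|\nabla h(x)|\bigr).
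\end{equation}
Then for any $y_1,\dots,y_N\in U$ there are $\xi_i\in K_{y_i}$ with
\begin{equation}\label{eq:pair}
|\xi_i-\xi_j-\ell(y_i-y_j)|\le C_0|y_i-y_j| .
\end{equation}
\end{lemma}
\begin{proof}
Let $n=N+dN+1$. On a connected neighborhood of $U^n$, with variables $(y_1,\dots,y_n)$, consider the functions $h(y_i)$ and the coordinates of $y_i$ and of $y_i-y_j$ for $i\ne j$. Call them $g_l$ and apply (F2). Cover the compact set $\pi^{-1}(U^n)$ by finitely many compact coordinate cubes on which $g_l\circ\pi=b_l(u)u^{\beta_l}$ with $b_l$ nowhere zero.

On each cube take the bounded vector field $\eta=\sum_i\ell(u_i)\partial/\partial u_i$. Every monomial satisfies $\eta(u^\beta)=\ell(u^\beta)$, also where it vanishes. Hence
\[
\eta(g_l\circ\pi)=\ell(g_l\circ\pi)+(g_l\circ\pi)\bigl(\ln|b_l|+\eta(b_l)/b_l\bigr),
\]
and the last factor is bounded. Given a point of $U^n$, choose a preimage $u$ and put $(\xi_1,\dots,\xi_n)=\rd\pi_u(\eta)$. By the chain rule and \eqref{eq:ell}, for a uniform $C_0$ these vectors satisfy \eqref{eq:pair} and
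\begin{equation}\label{eq:tuple}
|\xi_i-\ell(y_i)|\le C_0|y_i|,\qquad|\xi_i\cdot\nabla h(y_i)-\ell(h(y_i))|\le C_0h(y_i).
\end{equation}

Now fix $y_1,\dots,y_N$. For $i\le N$ and $x\in U$, let $Q_{i,x}\subset\R^{dN}$ be the set of tuples that satisfy \eqref{eq:pair} and the first part of \eqref{eq:tuple}, and for which \eqref{eq:K} holds at $(\xi_i,y_i,x)$. These sets are compact and convex. Any $dN+1$ of them intersect: append the corresponding points $x$ to $y_1,\dots,y_N$ and use the previous paragraph. Indeed, the vector obtained at $x$ differs from $\xi_i+\ell(x-y_i)$ by at most $C_0|x-y_i|$, so \eqref{eq:tuple} at $x$ gives \eqref{eq:K}. By Helly's theorem all the $Q_{i,x}$ have a common point.\qed
\end{proof}

The sets $K_y$ play the role of the gradient of a Lyapunov function, in the following sense.

\begin{proposition}[Lyapunov Inequality along a Curve]\label{prop:lyap}
There is $C_1$ such that the following holds. Let $m:[t_0,t_1]\to U$ be Lipschitz with cost $\Gamma$, let $R>0$ be a bound for $|m|$, and let $\delta>0$. Then there are step functions $y(t)\in U$ and $\xi(t)\in K_{y(t)}$ with $|y(t)-m(t)|\le\delta$ and
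\[
\tfrac12\ln(1/R)\bigl(|m(t_1)|^2-|m(t_0)|^2\bigr)\le\int_{t_0}^{t_1}\xi\cdot\dot m\,\rd t+C_1\Gamma+C_1R^2 .
\]
\end{proposition}
\begin{proof}
The sets $K_y$ are nonempty, so we may assume $m$ non-constant. Make the tree a metric space by giving length $r_I$ to the edges from $I$ to its children. Put $\zeta=0$ at the root and $\zeta_J=\zeta_I+(x_J-x_I)\ln(1/r_I)$ for each child $J$ of $I$.

Let $I\ne J$ be any two nodes, with last common ancestor $A$. Their distance is at least $r_A$, and $|x_I-x_J|\le4r_A$. On a path descending from $A$, step number $i\ge0$ moves the base point by at most $2^{1-i}r_A$ and carries the factor $\ln(1/r_A)+i\ln2$. With \eqref{eq:ell} this gives
\[
\zeta_I-\zeta_J=(x_I-x_J)\ln(1/r_A)+O(r_A)=\ell(x_I-x_J)+O(r_A).
\]
By Lemma~\ref{lem:log}, the map $I\mapsto K_{x_I}-\zeta_I$ therefore has a $C$-Lipschitz selection on any $N$ nodes. By (F1) it has one on the whole tree. So there are $\xi_I\in K_{x_I}$ such that, for each child $J$ of $I$,
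\begin{equation}\label{eq:edge}
\xi_J=\xi_I+(x_J-x_I)\ln(1/r_I)+O(r_J).
\end{equation}

Let $\Delta_I$ be the increment of $m$ over $I$, and put $e(I)=\xi_I\cdot\Delta_I+\frac12|\Delta_I|^2\ln(1/r_I)$. Summing over the children of $I$ we have
\[
\Delta_I=\sum_J\Delta_J,\qquad\tfrac12|\Delta_I|^2=\sum_J\bigl((x_J-x_I)\cdot\Delta_J+\tfrac12|\Delta_J|^2\bigr).
\]
Thus \eqref{eq:edge} yields $e(I)\le\sum_J(e(J)+Cr_J^2)$. By Lemma~\ref{lem:square}, the value of $e$ at the root is at most $C\Gamma$ plus the sum of $e(J)$ over any one generation.

In that sum the quadratic terms total at most $r_J|\ln r_J|$ times the length of the curve. Choose a generation for which this is at most $R^2$ and $2r_J\le\delta$, and let $y=x_J$, $\xi=\xi_J$ on each of its nodes. The linear terms add up to $\int\xi\cdot\dot m\,\rd t$.

At the root, $\xi_I=m(t_0)\ln(1/R)+O(R)$ and $|\Delta_I|\le r_0\le2R$. Hence $e(I)$ equals $\frac12\ln(1/R)(|m(t_1)|^2-|m(t_0)|^2)+O(R^2)$.\qed
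\end{proof}

\section{Convergence of the ES-IGO-flow at Degenerate Minima}\label{sec:conv}

We make two assumptions on the weights.

\smallskip\noindent
(B1$'$): $w$ is non-increasing on $[0,1]$ and not constant on $(0,1)$.

\noindent
(B2): $\alpha=\Lambda(z\mapsto z_1)>0$.
\smallskip

The first is weaker than (B1) of \cite{AAH}, which also asks for Lipschitz continuity. In particular it allows truncation selection. The second is (B2) of \cite{AAH}, and says that the variance grows on linear functions.

The next lemma shows that the flow moves against the directions $K_y$ fast enough to pay for its own cost.

\begin{lemma}\label{lem:drift}
Assume \textup{(A)} and \textup{(B1$'$)}. There are $L\ge1$ and $c>0$ such that the following holds when $V(\theta)$ is small enough. Put $B_\theta=\overline B(m,L\sigma)$ and
\[
D(\theta)=\sigma\,\frac{\max_{B_\theta}h}{\max_{B_\theta}|\nabla h|} .
\]
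Then $D(\theta)\ge cv$, and for all $y\in U$ with $|y-m|\ln(1/\sigma)\le\sigma$ and all $\xi\in K_y$,
\begin{equation}\label{eq:drift}
\xi\cdot F_m+d\ln(1/\sigma)F_v\le-(C_1+1)\|F_m\|_m-c\ln(1/V(\theta))\,D(\theta).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the drift as a flux.} Write $z=(x-m)/\sigma$. For an affine field $Z(x)=\xi+b(x-m)$ we have $\dv(p_\theta Z)=p_\theta\,(bd-b|z|^2-\xi\cdot z/\sigma)$. So \eqref{eq:m} and \eqref{eq:v} give
\[
\xi\cdot F_m+d\,b\,F_v=-v\int W_\theta\dv(p_\theta Z)\,\rd x .
\]
Let $\chi:\R^d\to[0,1]$ be smooth, supported in the interior of $U$ and equal to $1$ on $\frac12U$. If $|\xi|\le C$ and $0\le b\le\ln(1/\sigma)$, replacing $Z$ by $\chi Z$ changes the integral by $O(1)$, since $p_\theta$ is exponentially small outside $\frac12U$.

We have $W_\theta=w(1)+\int_{w(1)}^{w(0)}\mathbf 1_{E_\lambda}\rd\lambda$ with $E_\lambda=\{W_\theta>\lambda\}$. Each $E_\lambda$ has the form $\{h<s_\lambda\}$ or $\{h\le s_\lambda\}$, with $s_\lambda\in[-\infty,\infty]$. Values $s_\lambda\notin(0,1]$ contribute nothing, because $E_\lambda\cap U$ is then null or all of $U$. We omit them from all integrals in $\lambda$. The other values are regular by \eqref{eq:U}, and the divergence theorem gives
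\begin{equation}\label{eq:flux}
\xi\cdot F_m+d\,b\,F_v=-v\int\!\!\int_{\{h=s_\lambda\}}\chi p_\theta\frac{Z\cdot\nabla h}{|\nabla h|}\,\rd\HH\,\rd\lambda+O(v).
\end{equation}
Summing \eqref{eq:area} over the shells $i\le|z|<i+1$ shows that, uniformly in $s$,
\begin{equation}\label{eq:gauss}
\sigma\int_{\{h=s\}}\chi p_\theta\,(1+|z|^2)\,\rd\HH\le C .
\end{equation}
Define
\[
A(s)=\int_{\{h=s\}}\chi p_\theta\frac{h}{|\nabla h|}\rd\HH,\quad S=\int A(s_\lambda)\rd\lambda,\quad S'=\int\ln(1/s_\lambda)A(s_\lambda)\rd\lambda .
\]
These are non-negative, and finite by \eqref{eq:gauss} and the gradient inequality.

First take $Z$ constant and equal to some $\tau=Y(m)\in G_m$. Comparing with $Y(x)$ gives $|\tau\cdot\nabla h|\le h+\sigma|z||\nabla h|$ on $U$. Hence
\begin{equation}\label{eq:costF}
\|F_m\|_m\le v(S+C).
\end{equation}
Next take $\xi\in K_y$ and $b=\ln(1/\sigma)$. By \eqref{eq:ell} and the condition on $y$, we have $|Z(x)-\xi-\ell(x-y)|\le C\sigma(1+|z|^2)$. Then \eqref{eq:K} gives
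\[
Z\cdot\nabla h\ge h\ln(1/h)-Ch-C\sigma(1+|z|^2)|\nabla h|,
\]
and therefore
\begin{equation}\label{eq:gain}
\xi\cdot F_m+d\ln(1/\sigma)F_v\le-vS'+Cv(S+1).
\end{equation}

\emph{Step 2: a lower bound for $S'$.} Choose $0<q_1<q_2<1$ with $w(q_1)>w(q_2)$, and let $\lambda\in(w(q_2),w(q_1))$. The set $E_\lambda$ contains all $x$ with $P_\theta[h\le h(x)]\le q_1$, and only points with $P_\theta[h\le h(x)]<q_2$. The atoms of the law of $h$ have mass at most $P_\theta(U^c)$. So $q_1/2\le P_\theta(E_\lambda)\le q_2$ when $V$ is small.

Fix $L\ge1$ with $P_d[|z|>L]\le\min(q_1,1-q_2)/4$. Then each of $\{h<s_\lambda\}$ and $\{h>s_\lambda\}$ fills at least a fixed fraction of the volume of $B_\theta\subset\frac12U$. In particular $0<s_\lambda\le\max_{B_\theta}h$, and the relative isoperimetric inequality in a ball gives
\begin{equation}\label{eq:iso}
\HH(\{h=s_\lambda\}\cap B_\theta)\ge c\sigma^{d-1}.
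\end{equation}

Let $k$ be the order of vanishing of $h$ at $0$, and fix a norm on polynomials of degree at most $k$. The Taylor polynomial $P$ of degree $k$ of $z\mapsto h(m+\sigma z)$ has $\|P\|\ge c\sigma^k$. The remainder is $O(\sigma^{k+1})=O(\sigma\|P\|)$ in $\mathcal C^1$ on $\{|z|\le L\}$. Hence both $\max_{B_\theta}h$ and $\sigma\max_{B_\theta}|\nabla h|$ are at most $C\|P\|$.

By compactness of the unit sphere of polynomials, the volume of $\{|z|\le L:|P(z)|\le\epsilon\|P\|\}$ tends to $0$ with $\epsilon$, uniformly in $P\ne0$. As $\{h<s_\lambda\}$ fills a fixed fraction of $B_\theta$, we get $s_\lambda\ge c\|P\|$ for small $\sigma$. Thus $s_\lambda$, $\max_{B_\theta}h$ and $\|P\|$ are comparable, and $D\ge cv$.

On $B_\theta$ we have $p_\theta\ge c\sigma^{-d}$, so \eqref{eq:iso} gives $vA(s_\lambda)\ge cD$. Also $s_\lambda\le CV$, because $h(x)\le C|x|^2$. Integrating over these $\lambda$,
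\begin{equation}\label{eq:Sprime}
vS'\ge c\ln(1/V)\,D .
\end{equation}
In particular $S'\to\infty$ as $V\to0$.

\emph{Step 3: $S'$ dominates.} Fix $s_0\in(0,1)$. The set $\{h\ge s_0\}\cap U$ is at positive distance from $0$, so $p_\theta\to0$ uniformly on it as $V\to0$. By \eqref{eq:U} and \eqref{eq:area}, $\sup_{s\ge s_0}A(s)\to0$. Hence $S\le S'/\ln(1/s_0)+o(1)$. Since $s_0$ is arbitrary, $(S+1)/S'\to0$.

By \eqref{eq:costF} and \eqref{eq:gain}, the left side of \eqref{eq:drift} is then at most $-(C_1+1)\|F_m\|_m-vS'/2$ for small $V$. We conclude with \eqref{eq:Sprime}.\qed
\end{proof}

We can now state the main theorems. Along a trajectory we write $V(t)$ for $V(\theta(t))$.

\begin{theorem}\label{thm:stab}
Assume \textup{(A)} and \textup{(B1$'$)}. Then $(x^*,0)$ is stable. More precisely, there are $V_0\in(0,1)$ and $C$ such that every trajectory with $V(0)\le V_0$ satisfies
\begin{equation}\label{eq:main}
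\sup_{t\ge0}V(t)\le\Bigl(1+\frac{C}{\ln(1/V(0))}\Bigr)V(0),\qquad\int_0^\infty D(\theta(t))\,\rd t\le CV(0),
\end{equation}
and converges to a point $(x_\infty,0)$.
\end{theorem}
\begin{proof}
Choose $V_1$ so small that Lemma~\ref{lem:drift} applies on $\{V\le V_1\}$. Suppose that $R^2=\max_{[0,t_1]}V\le V_1$. Apply Proposition~\ref{prop:lyap} to the mean on $[0,t_1]$, with $\delta$ the minimum of $\sigma/\ln(1/\sigma)$ on this interval. For the variance we have
\[
\int_0^{t_1}\ln(1/\sigma)\dot v\,\rd t=\bigl[v\ln(1/\sigma)+v/2\bigr]_0^{t_1}=\ln(1/R)\bigl(v(t_1)-v(0)\bigr)+O(R^2).
\]
Add $d$ times this identity to the inequality of the proposition and use \eqref{eq:drift}. We obtain
\begin{equation}\label{eq:master}
\tfrac12\ln(1/R)\bigl(V(t_1)-V(0)\bigr)+\Gamma([0,t_1])+c\ln(1/R)\int_0^{t_1}D\,\rd t\le CR^2 .
\end{equation}

Using \eqref{eq:master} up to a time at which the maximum $R^2$ is attained gives $R^2\le V(0)+CR^2/\ln(1/R)$. If $V_1$ is small enough this implies $R^2\le2V(0)$. So a trajectory with $V(0)\le V_0=V_1/3$ never reaches the level $V_1$, and \eqref{eq:master} holds for all $t_1$ with $V(0)\le R^2\le2V(0)$. Both bounds in \eqref{eq:main} follow, as does $\Gamma([0,\infty))<\infty$.

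By Lemma~\ref{lem:square}, $|m(t')-m(t)|^2\le C\Gamma([t,\infty))$ for $t'\ge t$. Hence $m$ converges. Since $|\dot v|\le Cv\le CD$, both $v$ and $\dot v$ are integrable, and $v\to0$.\qed
\end{proof}

In particular, a trajectory with any initial state that accumulates at $(x^*,0)$ converges to it. It cannot drift forever along a set of minimizers. Stability does not require (B2), whose role is to identify the limit.

\begin{theorem}\label{thm:conv}
Assume \textup{(A)}, \textup{(B1$'$)} and \textup{(B2)}.
\begin{enumerate}
\item For every trajectory starting close enough to $(x^*,0)$, the limit $x_\infty$ is a local minimizer with $h(x_\infty)=h(x^*)$, and $\int_0^\infty(h(m(t))-h(x^*))\,\rd t<\infty$.
\item The point $(x^*,0)$ is locally asymptotically stable if and only if the minimum $x^*$ is strict.
\item If the minimum is strict, let $\kappa\ge2$ be such that $h(x)-h(x^*)\ge c|x-x^*|^\kappa$ near $x^*$. Such a $\kappa$ always exists \cite{Loj}. Then every trajectory converging to $(x^*,0)$ satisfies
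\[
|m(t)-x^*|+\sigma(t)=\begin{cases}O(e^{-ct})&\text{if }\kappa=2,\\ O(t^{-1/(\kappa-2)})&\text{if }\kappa>2,\end{cases}
\]
with constants that may depend on the trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varrho=|\nabla h(m)|/\sigma$. There is $\varrho_0$ such that $F_v\ge\alpha v/2$ whenever $m\in\frac12U$ and $\varrho\ge\varrho_0$. Indeed, take a sequence of such states with $\varrho\to\infty$, so that $\sigma\to0$. Along a subsequence, $(h(m+\sigma z)-h(m))/(\sigma|\nabla h(m)|)$ converges pointwise to $\nu\cdot z$ for a unit vector $\nu$. Then $F_v/v\to\alpha$ by Lemma~\ref{lem:cont}.

Consider a trajectory as in Theorem~\ref{thm:stab}, and from now on let constants depend on it. As $|\dot m|\le C\sigma$, we have $\dot\varrho\le C-\alpha\varrho/4$ almost everywhere on $\{\varrho\ge\varrho_0\}$. So $\varrho$ is bounded. Since $\sigma\to0$ we get $\nabla h(x_\infty)=0$, and then $h(x_\infty)=0$ by \eqref{eq:U}. We also get $\max_{B_\theta}|\nabla h|\le C\sigma$, that is,
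\begin{equation}\label{eq:Dh}
D(\theta(t))\ge c\max_{B_{\theta(t)}}h .
\end{equation}
With \eqref{eq:main} this proves the first statement.

If the minimum is strict and $V(0)$ is small, then $x_\infty=0$. If it is not strict, there are other local minimizers arbitrarily close to $0$. Each is stable by Theorem~\ref{thm:stab}, so trajectories starting close enough to one of them do not converge to $(0,0)$. This proves the second statement.

For the third, \eqref{eq:Dh} gives $D\ge c(|m|+L\sigma)^\kappa\ge cV^{\kappa/2}$. Let $Q(t)=\int_t^\infty V^{\kappa/2}$. Theorem~\ref{thm:stab}, applied from a large time $t$, gives $Q(t)\le CV(t)$. Hence $\dot Q\le-cQ^{\kappa/2}$. So $Q$ decays exponentially if $\kappa=2$, and $Q(t)=O(t^{-2/(\kappa-2)})$ otherwise. Finally $V(t)\le2V(s)$ for large $s\le t$, so $t\,V(t)^{\kappa/2}\le CQ(t/2)$. The rates follow.\qed
\end{proof}

\begin{remark}[The exponent is sharp]
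Let $w$ also be Lipschitz, let $d\ge3$, and let $\kappa\ge4$ be even. Take $h(x)=|x'|^2+x_d^\kappa$, where $x=(x',x_d)$. Start near the origin with $m'=0$ and $\sigma<m_d$. By symmetry and uniqueness $m'$ stays zero.

The variable $|x'|^2/v$ has a bounded density, so the distribution function of $h$ under $P_\theta$ is $(C/v)$-Lipschitz. Hence $|\partial_dW_\theta|\le C|x_d|^{\kappa-1}/v$, and integration by parts gives $|\dot m_d|\le C(|m_d|+\sigma)^{\kappa-1}$.

As $\sigma=m_d\to0$, Lemma~\ref{lem:cont} gives $F_v/v\to\Lambda(|z'|^2)$. This is negative, being the covariance of $|z'|^2/d$ with a non-increasing, non-constant function of it. So the trajectory never reaches $\sigma=m_d$. Then $\dot m_d\ge-Cm_d^{\kappa-1}$, and $m_d(t)\ge c\,t^{-1/(\kappa-2)}$ for $t\ge1$.
\end{remark}

For a gradient flow, a strict minimum that is an isolated critical point is asymptotically stable without any analyticity. The ES-IGO-flow behaves differently.

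\begin{theorem}\label{thm:smooth}
Let $d\ge2$ and let $w$ be Lipschitz and satisfy \textup{(B1$'$)}. There is a coercive $h\in\mathcal C^\infty(\R^d)$ whose only critical point is its global minimum $0$, and such that $\inf_tv(t)>0$ for every trajectory with $m(0)=0$. In particular $(0,0)$ is not locally asymptotically stable.
\end{theorem}
\begin{proof}
Fix an integer $n\ge3$. Let $\beta$ be smooth and $4n$-periodic with $\beta(\rho)=-2\rho$ on $[-n,n]$. Let $\psi:[0,1]\to[0,1]$ be smooth, zero near $0$ and $1$, and equal to $1$ on $[1/n,1-1/n]$. Let $\omega$ be the primitive of $1/n+a(\psi')^2$ that equals $u/n$ on $[1/n,1-1/n]$. For $a$ large enough, $\omega'>|\psi'|\max|\beta|$ everywhere. For $x\ne0$ put
\[
\Psi(x)=\rho+\beta(\rho)\psi(u)+\omega(u),\qquad\rho=\ln|x|,\quad u=x_1^2/|x|^2 .
\]
Where $0<u<1$, the map $x\mapsto(\rho,u)$ is a submersion and $\partial_u\Psi>0$. Where $u\in\{0,1\}$ we have $\partial_\rho\Psi=1$. So $\Psi$ has no critical point.

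Let $h=\exp(\Psi-e^{-\Psi})$ and $h(0)=0$. The difference $\Psi-\ln|x|$ is bounded, and near $0$ each derivative of $\Psi$ grows at most like a power of $1/|x|$. Hence $h$ is smooth and coercive, and its only critical point is $0$.

Since $\Psi(e^{-4n}x)=\Psi(x)-4n$, we have $F_v(0,v_j)=v_j\Lambda(\Psi)$ for all $v_j=e^{-8nj}$, $j\in\mathbb Z$. As $n\to\infty$, $\Psi(z)\to-\ln|z|$ almost everywhere, so $\Lambda(\Psi)\to\Lambda(-|z|)$ by Lemma~\ref{lem:cont}. This limit is positive, being the covariance of $|z|^2/d$ with a non-decreasing, non-constant function of it. Fix $n$ with $\Lambda(\Psi)>0$.

As $h$ is even, a trajectory with $m(0)=0$ keeps $m=0$. Its variance cannot cross any of the levels $v_j$ downwards, and some $v_j$ is smaller than $v(0)$.\qed
\end{proof}

\section{Conclusion}

For monotonic transformations of analytic functions, the Hessian condition in the local convergence theorem of \cite{AAH} can be removed entirely. Every local minimum is stable for the ES-IGO-flow. Under the usual condition on linear functions, nearby trajectories converge to a single minimizer, and the growth exponent of an isolated minimum bounds the rate. No descent function is used, and the conclusion on convergence fails for smooth functions.

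The results concern the continuous time model, and their constants are not explicit. We have not treated the stochastic algorithm with a fixed learning rate. We also leave open whether every stable point of an analytic objective is a local minimum under (B2), as it is for gradient flows \cite{AK}.

\begin{thebibliography}{99}
\small

\bibitem{IGO}
Ollivier, Y., Arnold, L., Auger, A., Hansen, N.: Information-geometric optimization algorithms: a unifying picture via invariance principles. J. Mach. Learn. Res. \textbf{18}(18) (2017) 1--65

\bibitem{AAH}
Akimoto, Y., Auger, A., Hansen, N.: Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $\mathcal C^2$-composite functions. In: PPSN XII (2012) 42--51. arXiv:1206.4968

\bibitem{G12}
Glasmachers, T.: Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems. In: PPSN XII (2012) 1--10

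\bibitem{AAH22}
Akimoto, Y., Auger, A., Hansen, N.: An ODE method to prove the geometric convergence of adaptive stochastic algorithms. Stochastic Process. Appl. \textbf{145} (2022) 269--307

\bibitem{TAH}
Tour\'e, C., Auger, A., Hansen, N.: Global linear convergence of evolution strategies with recombination on scaling-invariant functions. J. Global Optim. \textbf{86} (2023). arXiv:2107.08847

\bibitem{KA}
Kimura, R., Akimoto, Y.: Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523 (2026)

\bibitem{Gis}
Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263 (2026)

\bibitem{G20}
Glasmachers, T.: Global convergence of the (1+1) evolution strategy to a critical point. Evol. Comput. \textbf{28} (2020). arXiv:1706.02887

\bibitem{AAGM}
Akimoto, Y., Auger, A., Glasmachers, T., Morinaga, D.: Global linear convergence of evolution strategies on more than smooth strongly convex functions. SIAM J. Optim. \textbf{32} (2022). arXiv:2009.08647

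\bibitem{AK}
Absil, P.-A., Kurdyka, K.: On the stable equilibrium points of gradient systems. Systems Control Lett. \textbf{55} (2006) 573--577

\bibitem{Loj}
{\L}ojasiewicz, S.: Ensembles semi-analytiques. Lecture notes, IH\'ES (1965)

\bibitem{AO}
Akimoto, Y., Ollivier, Y.: Objective improvement in information-geometric optimization. In: FOGA XII (2013) 1--10

\bibitem{FS}
Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. \textbf{28} (2018). arXiv:1801.00325

\bibitem{Mos}
Mostowski, T.: Lipschitz equisingularity. Dissertationes Math. \textbf{243} (1985)

\bibitem{Par}
Parusi\'nski, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. \'Ecole Norm. Sup. \textbf{27} (1994) 661--696

\bibitem{KKM}
Kirchheim, B., Kopeck\'a, E., M\"uller, S.: Monotone curves. Math. Ann. \textbf{351} (2011)

\bibitem{You}
Young, L.C.: An inequality of the H\"older type, connected with Stieltjes integration. Acta Math. \textbf{67} (1936) 251--282

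\bibitem{BM}
Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IH\'ES \textbf{67} (1988) 5--42

\bibitem{DM}
van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84} (1996) 497--540

\bibitem{YC}
Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer (2004)

\bibitem{Paw}
Paw{\l}ucki, W.: Le th\'eor\`eme de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. \textbf{32} (1984) 555--560

\end{thebibliography}

\end{document}
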